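\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hg}{\widehat g}
\newcommand{\oq}{\overline q}
\newcommand{\uq}{\underline q}

\title{Best-of-Both-Worlds Policy Optimization for CMDPs:\\ A Short Proof via Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic \emph{constrained Markov decision processes} (CMDPs) with unknown transitions and \emph{bandit feedback}. \citet{source} proved that one policy optimization algorithm can handle both \emph{stochastic} and \emph{adversarial} constraints without knowing the Slater parameter $\rho$. Their proof bounds the Lagrange multipliers through regret guarantees on all time intervals. We give a short, self-contained proof with a simpler algorithm. It runs an ordinary primal-dual method and, whenever the violation reaches a threshold, restarts it with half the weight on the rewards. Every interrupted phase has negative regret, and a geometric sum finishes the argument. This recovers all of their regret, violation and reward guarantees, with $\Ot(\sqrt T)$ error terms that do not depend on $\rho$.
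\end{abstract}

\section{Introduction}

An agent that learns to act in an unknown environment must often respect budgets or safety requirements while it collects rewards. \emph{Constrained Markov decision processes} (CMDPs) model such requirements as bounds on expected costs~\citep{altman}. In the \emph{online} problem the agent plays $T$ episodes, and it wants both its \emph{regret} and its cumulative constraint \emph{violation} to be sublinear in $T$~\citep{efroni}.

The costs may be \emph{stochastic} or \emph{adversarial}, and a \emph{best-of-both-worlds} algorithm handles both cases without being told which one it faces. \citet{full} gave such an algorithm for full feedback. The main theorem of \citet{source} is that one exists for \emph{bandit feedback}, and that it can use \emph{policy optimization}, so that no convex program over occupancy measures is solved.

To state their guarantees, let $H$ be the horizon, $m$ the number of constraints, $\rho\in[0,H]$ the unknown Slater parameter, and $\Lambda=112mH^2/\rho^2$. Call $\rho$ \emph{large} if $\rho\ge T^{-1/8}H\sqrt{112m}$. The following hold with high probability, for stochastic or adversarial rewards (Theorems~5--9 of the arXiv version).
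\begin{itemize}
\item[(a)] With stochastic constraints, regret and violation are $\Ot(\Lambda\sqrt T)$ if $\rho$ is large, and $\Ot(T^{3/4})$ otherwise.
\item[(b)] With adversarial constraints and large $\rho$, the violation is $\Ot(\Lambda\sqrt T)$. The reward is at least a fraction $\rho/(\rho+H)$ of the optimum, minus $\Ot(\Lambda\sqrt T)$.
\item[(c)] With adversarial constraints, the bounds in (a) hold against the best policy that is feasible in every episode.
\end{itemize}

\subsection{Original Contributions}

We prove (a)--(c) with a single argument. Our algorithm works in phases $k=0,1,\dots,K$. Phase $k$ is an ordinary primal-dual method in which the rewards have weight $2^{-k}$. Adding the primal and the dual regret bounds gives
\[
2^{-k}\cdot(\text{regret of phase }k)+(\text{violation of phase }k)^+\le\Theta,
\]
for a known $\Theta=\Ot(\sqrt T)$. We stop a phase when its violation reaches $2\Theta$, so a stopped phase has regret at most $-2^k\Theta$. The total regret is therefore at most $2^K\Theta-\sum_{k<K}2^k\Theta=\Theta$. Regret is never below $-HT$, so there are $O(\log T)$ phases, and the total violation is $O(\Theta\log T)$.

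This replaces three parts of the original proof. The first is the interval regret analysis of both players, with its fixed share update and time-varying loss range. The second is the argument by contradiction that bounds the multipliers. The third is the separate analysis for small $\rho$. From the primal learner we need only static regret for losses in $[0,1]$. That guarantee is due to \citet{luo}, and we include a complete proof of it.

All our error terms are $\Ot(H^2|X|^2\sqrt{|A|T})$ for every $\rho\ge0$, where $X$ and $A$ are the state and action spaces. Since $\Lambda\ge1$, this implies (a)--(c). Up to logarithms, the dependence on $H,|X|,|A|,m$ is no worse than in the explicit bounds of \citet{source}. The feedback, the prior knowledge and the type of update are the same as theirs, but the algorithm is different. We make no claim about the iterates of their algorithm \texttt{PDB-PS}.

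\subsection{Related Works}

For unconstrained adversarial MDPs, $\Ot(\sqrt T)$ regret was obtained by \citet{rosenberg} with full feedback, by \citet{jin} with bandit feedback, and by \citet{luo} through policy optimization. Our primal learner and its analysis follow \citet{luo}, who use the implicit exploration of \citet{neu}. We leave their bonus undilated, as do \citet{lancewicki}.

With adversarial constraints, regret and violation cannot both be sublinear against the best policy that is feasible on average~\citep{mannor}. \citet{unifying} obtain a fraction of the optimum in single-state problems, and we use their device of mixing the optimum with a strictly feasible point. They also restart their learners for a recovery phase. \citet{notenough} show that two arbitrary no-regret players can incur linear violation, because the primal one can build up negative regret. They remedy this with interval regret. Our restarts avoid their example.

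Rates free of $\rho$ are known by other methods. \citet{beyond}, building on \citet{beyondpd}, obtain them for CMDPs from adaptively weighted cost estimates. They optimize over occupancy measures, and their reward fraction requires a margin at every state-action pair that the safe policy visits. Their result thus does not contain the theorem above. \citet{sinha} use an exponential Lyapunov function in online convex optimization. \citet{yuoco} extend this to stochastic constraints, and \citet{yumdp} to linear CMDPs with full feedback on adversarial quantities. The last two works need adaptive primal learning rates, and a dual regularizer that cancels the resulting regret term. Our proof needs neither.

The ingredients of our reduction have precedents. A single phase is the Lagrangian game of \citet{immorlica}, rescaled as in \citet{slivkins}. \citet{chzhen} restart a dual method with a doubled step size when the costs exceed a threshold. They treat strictly feasible stochastic problems, and their regret scales with the optimal multiplier. Paying for the last phase with the gains of earlier ones is the idea of the reward-doubling algorithm of \citet{streeter} in unconstrained online learning. Deducing a violation bound from the trivial lower bound on regret appears in \citet{sinha}. Our contribution is to combine these ideas into a proof of (a)--(c).

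\section{Problem Setting}

We use the model and most of the notation of \citet{source}.

\subsection{Online Constrained Markov Decision Processes}

The finite state space $X$ is divided into layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$, so $H<|X|$. The action set $A$ is finite. An unknown transition function $P$ leads from each layer to the next. Pairs $(x,a)$ always have $x\ne x_H$.

Episode $t\in[T]$ has rewards $r_t(x,a)\in[0,1]$ and costs $g_{t,i}(x,a)\in[-1,1]$ for $i\in[m]$. The vectors $g_{t,i}$ are the columns of $G_t$. Each of $r_t$ and $G_t$ is either \emph{stochastic} (drawn from a fixed distribution, independently of earlier episodes) or \emph{adversarial} (chosen with knowledge of earlier episodes). The learner picks a policy $\pi_t$ and follows it from $x_0$. It observes its trajectory $(x_{t,h},a_{t,h})_{h=0}^{H-1}$ and the rewards and costs on that trajectory only.

Let $\mathbb I_t(x,a)$ indicate a visit to $(x,a)$ in episode $t$. We write $\E_t$ for the expectation over the trajectory of episode $t$, given $r_t$, $G_t$ and all earlier episodes.

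\paragraph{Occupancy Measures}
Let $q^{P,\pi}(x)$ be the probability that $\pi$ visits $x$ under $P$, and let $q^{P,\pi}(x,a)=q^{P,\pi}(x)\pi(a|x)$. As $\pi$ varies, the vectors $(q^{P,\pi}(x,a))_{x,a}$ form a convex polytope $\Delta(M)$~\citep{altman}. Each has total mass $H$. We put $q_t=q^{P,\pi_t}$.

\subsection{Baseline and Online Learning Problem}

Let $\overline r$ be the mean of $r_t$ if the rewards are stochastic, and $\frac1T\sum_tr_t$ otherwise. Define $\overline G$ in the same way. The baseline is $\OPT=\max\{\overline r^\top q: q\in\Delta(M),\ \overline G^\top q\le0\}$. The regret and the violation are
\[
R_T=T\cdot\OPT-\sum_{t=1}^Tr_t^\top q_t,\qquad V_T=\max_{i\in[m]}\sum_{t=1}^Tg_{t,i}^\top q_t .
\]

\subsection{Feasibility}

The \emph{margin} of $q\in\Delta(M)$ is $\min_i-[\overline G^\top q]_i$ for stochastic constraints, and $\min_{t,i}-g_{t,i}^\top q$ for adversarial ones. The Slater parameter $\rho$ is the largest margin, and $q^\circ$ attains it. The \emph{safe set} $\cS$ consists of all $q\in\Delta(M)$ with nonnegative margin. As in \citet{source}, we assume $\rho\ge0$, that is, $\cS\ne\emptyset$.

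\section{A Primal-Dual Approach with Restarts}

Fix $T\ge2$ and $\delta\in(0,1)$, and set
\[
L=\ln\frac{5m|X||A|T^2}{\delta},\qquad \cE=2H\sqrt{TL},\qquad \cE^P=27H^2|X|^2\sqrt{|A|TL},\qquad \Theta=3\cE^P+3\cE .
\]
We assume $L\le T$. Otherwise the error terms in our theorems exceed $HT$, and there is nothing to prove.

\subsection{Meta-Algorithm}

Add a dummy constraint $g_{t,0}\equiv0$. For $i=0,\dots,m$, let $\hg_{t,i}=\sum_hg_{t,i}(x_{t,h},a_{t,h})$ be the observed cost of episode $t$. Then $|\hg_{t,i}|\le H$ and $\E_t\hg_{t,i}=g_{t,i}^\top q_t$. In Algorithm~\ref{alg:meta}, the dual player runs exponential weights over the $m+1$ constraints. The primal player receives the Lagrangian, shifted and scaled to lie in $[0,1]$.

\begin{algorithm}[H]
\caption{Primal-dual policy optimization with restarts}\label{alg:meta}
\begin{algorithmic}[1]
\State $\beta\gets\frac1H\sqrt{L/T}$, \ $k\gets0$, \ $s\gets0\in\mathbb R^{m+1}$; start a copy of Algorithm~\ref{alg:primal}
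\For{$t=1,\dots,T$}
\State $\lambda_{t,i}\gets e^{\beta s_i}/\sum_{j=0}^me^{\beta s_j}$ for $i=0,\dots,m$
\State Play the policy $\pi_t$ proposed by the current copy
\State Give the copy the trajectory and the values on it of
\[
\ell_t=\tfrac13\bigl(2+c_t-2^{-k}r_t\bigr),\qquad\text{where } c_t=\textstyle\sum_i\lambda_{t,i}g_{t,i}
\]
\State $s\gets s+\hg_t$
\If{$\max_is_i\ge2\Theta$}
\State $k\gets k+1$, \ $s\gets0$; replace the copy with a fresh one
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Primal Regret Minimizer}

Each copy of the primal learner numbers its own episodes from $1$. Let $N_t(x,a)$ be the number of its visits to $(x,a)$ before episode $t$, or $1$ if there were none. Let $\overline P_t(\cdot|x,a)$ be the empirical distribution of the next state, taken uniform on the next layer if there were no visits. The confidence set $\cP_t$ contains the layered transition functions $P'$ that satisfy, in total variation distance,
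\[
\mathrm{TV}\bigl(P'(\cdot|x,a),\overline P_t(\cdot|x,a)\bigr)\le\epsilon_t(x,a):=\sqrt{|X|L/N_t(x,a)}\qquad\text{for all }(x,a).
\]
Let $\oq_t(x,a)$ and $\uq_t(x,a)$ be the maximum and the minimum of $q^{P',\pi_t}(x,a)$ over $P'\in\cP_t$. As in \citet{source}, these extrema and the bonus $B_t$ below are computed by backward dynamic programming~\citep{jaksch,jin}. The policy is updated in closed form at each state.

\begin{algorithm}[H]
\caption{Policy optimization with bonuses, after \citet{luo}}\label{alg:primal}
\begin{algorithmic}[1]
\State $\eta\gets\frac1{3H^2}\sqrt{L/(|A|T)}$, \ $\gamma\gets\eta H$, \ $\pi_1\gets$ the uniform policy
\For{$t=1,\dots,T$}
\State Play $\pi_t$ and set $B_t(x_H)=0$. For $h=H-1,\dots,0$ and $(x,a)\in X_h\times A$, compute
\begin{align*}
\hQ_t(x,a)&=\frac{\mathbb I_t(x,a)}{\oq_t(x,a)+\gamma}\sum_{j=h}^{H-1}\ell_t(x_{t,j},a_{t,j}),\\
b_t(x)&=H\sum_{a'}\pi_t(a'|x)\,\frac{\oq_t(x,a')-\uq_t(x,a')+3\gamma}{\oq_t(x,a')+\gamma},\\
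B_t(x,a)&=b_t(x)+\max_{P'\in\cP_t}\sum_{x'}P'(x'|x,a)B_t(x'),\qquad B_t(x)=\sum_{a'}\pi_t(a'|x)B_t(x,a')
\end{align*}
\State $\pi_{t+1}(a|x)\propto\pi_t(a|x)\exp\bigl(-\eta(\hQ_t(x,a)-B_t(x,a))\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{No-Regret Property}

We use one property of Algorithm~\ref{alg:primal}. It is a version of the guarantee of \citet{luo} for unconstrained MDPs.

\begin{theorem}\label{thm:primal}
Let each loss $\ell_t$ take values in $[0,1]$ and be chosen before the trajectory of episode $t$, possibly at random and depending on the past. With probability at least $1-3|X||A|Te^{-L}$, Algorithm~\ref{alg:primal} satisfies
\[
\sum_{t=1}^T\ell_t^\top(q_t-q)\le\cE^P\qquad\text{for all }q\in\Delta(M).
\]
\end{theorem}

\subsection{Bound on the Phases}

\emph{Phase $k$} is the set $I_k$ of episodes that Algorithm~\ref{alg:meta} plays with counter value $k$. Its regret against $q$ and its observed violation are
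\[
\cR_k(q)=\sum_{t\in I_k}r_t^\top(q-q_t),\qquad v_k=\max_{0\le i\le m}\sum_{t\in I_k}\hg_{t,i}.
\]
The dummy constraint ensures $v_k\ge0$. The regret bounds of the two players add up to the following inequality.

\begin{lemma}\label{lem:phase}
With probability at least $1-\delta$, we have $2^{-k}\cR_k(q)+v_k\le\Theta$ for all phases $k$ and all $q\in\cS$.
\end{lemma}

The geometric sum from the introduction then gives our main result. It covers stochastic and adversarial rewards and constraints at once.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{alg:meta} satisfies
\[
V_T\le3\Theta\log_2T\qquad\text{and}\qquad\sum_{t=1}^Tr_t^\top q_t\ge T\,\overline r^\top q-2\Theta\quad\text{for all }q\in\cS .
\]
\end{theorem}

\section{Theoretical Analysis}\label{sec:analysis}

Each of (a)--(c) follows from Theorem~\ref{thm:main} by choosing a point of $\cS$. In this section the rewards may be of either type, and $\rho\ge0$ is arbitrary. Recall that $\Theta=\Ot(H^2|X|^2\sqrt{|A|T})$.

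\subsection{Stochastic Setting}

Here the optimum itself is safe, which gives both cases of (a).

\begin{theorem}\label{thm:stoch}
For stochastic constraints, with probability at least $1-\delta$, Algorithm~\ref{alg:meta} has $R_T\le2\Theta$ and $V_T\le3\Theta\log_2T$.
\end{theorem}

\subsection{Adversarial Setting}

Here the optimum may be unsafe, but a mixture of it with $q^\circ$ is safe. This gives (b), even against the unconstrained optimum.

\begin{theorem}\label{thm:adv}
For adversarial constraints, with probability at least $1-\delta$, Algorithm~\ref{alg:meta} has $V_T\le3\Theta\log_2T$ and
\[
\sum_{t=1}^Tr_t^\top q_t\ \ge\ \frac{\rho}{\rho+H}\,T\max_{q\in\Delta(M)}\overline r^\top q-2\Theta\ \ge\ \frac{\rho}{\rho+H}\,T\cdot\OPT-2\Theta .
\]
\end{theorem}

\subsubsection{A Weaker Baseline}

Let $\OPT^{\mathcal W}$ be the maximum of $\overline r^\top q$ over the $q\in\Delta(M)$ with $G_t^\top q\le0$ for all $t$. The next result gives (c).

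\begin{theorem}\label{thm:weak}
For adversarial constraints, with probability at least $1-\delta$, Algorithm~\ref{alg:meta} has $T\cdot\OPT^{\mathcal W}-\sum_tr_t^\top q_t\le2\Theta$ and $V_T\le3\Theta\log_2T$.
\end{theorem}

\appendix
\section*{Appendix}
The proofs are arranged in four parts.
\begin{itemize}
\item Appendix~\ref{app:primal} proves the unconstrained regret bound, Theorem~\ref{thm:primal}.
\item Appendix~\ref{app:phases} contains the new argument. It proves Lemma~\ref{lem:phase} and Theorem~\ref{thm:main}.
\item Appendix~\ref{app:cases} deduces the results of Section~\ref{sec:analysis}.
\item Appendix~\ref{app:aux} gives the three standard inequalities that we use.
\end{itemize}

\section{Omitted Proofs for the Primal Algorithm}\label{app:primal}

\begin{proof}[Proof of Theorem~\ref{thm:primal}]
Here $\E_t$ conditions on the past and on $\ell_t$. Let $Q_t(x,a)$ be the expected total loss $\ell_t$ of playing $a$ at $x$ and then following $\pi_t$ under $P$.

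\paragraph{Bound on the transition error.}
Fix $(x,a)$, a number $n\le T$ and a subset of the next layer. By Hoeffding's inequality, the frequency of the subset among the first $n$ transitions from $(x,a)$ exceeds its probability by more than $\sqrt{|X|L/n}$ with probability at most $e^{-2|X|L}\le2^{-|X|}e^{-L}$. Hence $P\in\cP_t$ for all $t$, except with probability $|X||A|Te^{-L}$. We work on this event, where $\uq_t\le q_t\le\oq_t$.

For $P'\in\cP_t$, run $\pi_t$ under $P$ and under $P'$. While the two states agree, use the same action and couple the transitions maximally. The runs separate with probability at most $d_t=\sum_{x,a}q_t(x,a)\min\{1,2\epsilon_t(x,a)\}$. Thus $|q^{P',\pi_t}(x)-q_t(x)|\le d_t$, and so $\oq_t(x,a)-\uq_t(x,a)\le2\pi_t(a|x)d_t$.

A pair that is visited $n$ times has $\sum_t\mathbb I_t(x,a)/\sqrt{N_t(x,a)}\le3\sqrt n$, and there are $HT$ visits in all. By Lemma~\ref{lem:azuma} and Cauchy--Schwarz, except with probability $e^{-L}$,
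\[
\sum_td_t\le2\sum_{t,x,a}\mathbb I_t(x,a)\epsilon_t(x,a)+H\sqrt{TL}\le6\sqrt{|X|L}\sqrt{|X||A|HT}+H\sqrt{TL}\le7|X|\sqrt{H|A|TL}.
\]
Therefore
\begin{equation}\label{eq:width}
\sum_{t,x,a}\bigl(\oq_t(x,a)-\uq_t(x,a)\bigr)\le14|X|^2\sqrt{H|A|TL}.
\end{equation}

\paragraph{Bound at a single state.}
Fix $x$ and regard functions of $(x,a)$ as vectors indexed by $a$, with entrywise operations. Put $u_t=\oq_t+\gamma$. We have $0\le\eta\hQ_t\le\gamma/u_t\le1$ and $\E_t\hQ_t=q_tQ_t/u_t$, so $\eta\E_t\hQ_t^2\le\gamma Q_t/u_t$. Since $0\le Q_t\le H$, it follows that
\begin{equation}\label{eq:moments}
\E_t\bigl[\hQ_t+\eta\hQ_t^2\bigr]\le Q_t,\qquad
\E_t\bigl[\hQ_t-2\eta\hQ_t^2\bigr]\ge Q_t-H\,\frac{\oq_t-\uq_t+3\gamma}{u_t}.
\end{equation}
Let $Z_t=\langle\pi_t,\hQ_t-\eta\hQ_t^2\rangle$. Then $0\le Z_t\le\langle\pi_t,\hQ_t\rangle$, so $Z_t^2\le\langle\pi_t,\hQ_t^2\rangle$ by Jensen's inequality. Apply Lemma~\ref{lem:freedman} to each $\hQ_t(x,a)$ and to $-Z_t$, and use~\eqref{eq:moments}. Except with probability $2|X||A|e^{-L}$, for all $x$ and $a$,
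\begin{equation}\label{eq:est}
\sum_t\hQ_t(x,a)\le\sum_tQ_t(x,a)+\frac L\eta,\qquad
\sum_tZ_t\ge\sum_t\bigl(\langle\pi_t,Q_t\rangle-b_t(x)\bigr)-\frac L\eta .
\end{equation}
Next, $0\le b_t\le3H$ gives $0\le B_t\le3H^2\le1/\eta$. So Lemma~\ref{lem:hedge} applies to the losses $\hQ_t-B_t$, whose squares are at most $\hQ_t^2+9H^4$. It yields
\[
\sum_t\bigl(Z_t-B_t(x)-\hQ_t(x,a)+B_t(x,a)\bigr)\le\frac L\eta+9\eta H^4T .
\]
Put $W_t(x)=\langle\pi_t,Q_t\rangle-B_t(x)$ and $W_t(x_H)=0$. Substituting~\eqref{eq:est}, we get for all $(x,a)$
\begin{equation}\label{eq:local}
\sum_t\Bigl(W_t(x)-\bigl[Q_t(x,a)-B_t(x,a)+b_t(x)\bigr]\Bigr)\le C:=\frac{3L}\eta+9\eta H^4T .
\end{equation}

\paragraph{Conclusion of the proof.}
By the Bellman equation for $Q_t$, and since $P\in\cP_t$, the square bracket in~\eqref{eq:local} is at most $\ell_t(x,a)+\sum_{x'}P(x'|x,a)W_t(x')$. Take any $q\in\Delta(M)$, multiply~\eqref{eq:local} by $q(x,a)$, and sum over $(x,a)$. Since $\sum_{x,a}q(x,a)P(x'|x,a)=q(x')$ for $x'\ne x_0$, the terms in $W_t$ telescope, leaving
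\[
\sum_t\bigl(W_t(x_0)-\ell_t^\top q\bigr)\le HC .
\]
Here $W_t(x_0)=\ell_t^\top q_t-B_t(x_0)$. The set $\cP_t$ is a product over pairs $(x,a)$, so a single $P'_t\in\cP_t$ attains all the maxima that define $B_t$. Using $q^{P'_t,\pi_t}(x)\pi_t(a|x)\le\oq_t(x,a)$, we obtain
\[
B_t(x_0)=\sum_{x\ne x_H}q^{P'_t,\pi_t}(x)\,b_t(x)\le H\sum_{x,a}\bigl(\oq_t(x,a)-\uq_t(x,a)+3\gamma\bigr).
\]
Together with~\eqref{eq:width}, this gives
\begin{align*}
\sum_t\ell_t^\top(q_t-q)&\le\frac{3HL}\eta+9\eta H^5T+3\eta H^2|X||A|T+14H|X|^2\sqrt{H|A|TL}\\
&\le\bigl(9H^3+3H^3+|X|+14H^{3/2}|X|^2\bigr)\sqrt{|A|TL}\ \le\ \cE^P .
\end{align*}
The failure probabilities add up to at most $(T+3)|X||A|e^{-L}\le3|X||A|Te^{-L}$.
\end{proof}

\section{Analysis of the Phases}\label{app:phases}

\paragraph{The good event.}
We claim that, with probability at least $1-\delta$, the following hold for all phases $k$, all $q\in\cS$ and all $i\in[m]$:
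\begin{gather}
\sum_{t\in I_k}\ell_t^\top(q_t-q)\le\cE^P,\label{eq:g1}\\
\sum_{t\in I_k}\bigl(\lambda_t^\top\hg_t-c_t^\top q_t\bigr)\le\cE,\qquad
\sum_{t=1}^T\bigl(g_{t,i}^\top q_t-\hg_{t,i}\bigr)\le\cE,\label{eq:g2}\\
\sum_{t\in I_k}c_t^\top q\le\cE,\qquad
\sum_{t=1}^T(\overline r-r_t)^\top q\le\cE.\label{eq:g3}
\end{gather}
There are at most $T$ phases. Both $\lambda_t$ and the event $\{t\in I_k\}$ are determined by the episodes before $t$.

For~\eqref{eq:g1}, condition on the history at the start of phase $k$. In the analysis only, let its copy of Algorithm~\ref{alg:primal} continue with zero losses after the phase ends, until it has played $T$ episodes. This does not change its regret, and Theorem~\ref{thm:primal} applies.

Both bounds in~\eqref{eq:g2} follow from Lemma~\ref{lem:azuma}, because $\E_t\hg_{t,i}=g_{t,i}^\top q_t$ and $|\hg_{t,i}|\le H$.

Consider the first bound in~\eqref{eq:g3}. For adversarial constraints, $c_t^\top q\le0$ by the definition of $\cS$. For stochastic ones, the mean $\overline c_t$ of $c_t$ given the earlier episodes satisfies $\overline c_t^\top q\le0$. Lemma~\ref{lem:azuma} gives $\sum_{t\in I_k}(c_t-\overline c_t)(x,a)\le\cE/H$ for each $(x,a)$, and we sum these bounds with weights $q(x,a)$. The second sum in~\eqref{eq:g3} is zero for adversarial rewards. For stochastic rewards it is bounded entrywise in the same way.

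The total failure probability is at most
\[
\bigl(3|X||A|T^2+T+m+(T+1)|X||A|\bigr)e^{-L}\le5m|X||A|T^2e^{-L}=\delta .
\]
The two proofs below are deterministic on the good event.

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
The vectors $q_t$ and $q$ have the same mass, so the constant in $\ell_t$ cancels, and~\eqref{eq:g1} reads
\[
2^{-k}\cR_k(q)+\sum_{t\in I_k}c_t^\top q_t\le3\cE^P+\sum_{t\in I_k}c_t^\top q .
\]
By~\eqref{eq:g3}, the right-hand side is at most $3\cE^P+\cE$. Lemma~\ref{lem:hedge}, with rate $\beta\le1/H$ and losses $-\hg_t$, gives
\[
v_k-\sum_{t\in I_k}\lambda_t^\top\hg_t\le\frac L\beta+\beta H^2T=\cE .
\]
With~\eqref{eq:g2}, this shows $\sum_{t\in I_k}c_t^\top q_t\ge v_k-2\cE$. Hence $2^{-k}\cR_k(q)+v_k\le3\cE^P+3\cE=\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be the phase that contains episode $T$, and take any $q$ in the nonempty set $\cS$. We have $v_k\ge2\Theta$ for $k<K$, and $v_K\ge0$. By Lemma~\ref{lem:phase},
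\[
\cR_k(q)\le-2^k\Theta\quad\text{for }k<K,\qquad\cR_K(q)\le2^K\Theta .
\]
Summing gives $\sum_{t=1}^Tr_t^\top(q-q_t)\le\Theta$. By~\eqref{eq:g3}, $T\,\overline r^\top q-\sum_tr_t^\top q_t\le\Theta+\cE\le2\Theta$.

If $K\ge1$, then $2^{K-1}\Theta\le-\cR_{K-1}(q)\le HT$. Since $\Theta\ge4H$, we get $K+1\le\log_2T$, which also holds if $K=0$. Before the last episode of any phase we have $\max_is_i<2\Theta$, so $v_k\le2\Theta+H$. By~\eqref{eq:g2},
\[
V_T\le\sum_{k=0}^Kv_k+\cE\le(2\Theta+H)\log_2T+\cE\le3\Theta\log_2T .\qedhere
\]
\end{proof}

\section{Analysis with Stochastic and Adversarial Constraints}\label{app:cases}

\begin{proof}[Proof of Theorems~\ref{thm:stoch} and~\ref{thm:weak}]
In both cases the baseline equals $\max_{q\in\cS}\overline r^\top q$. Apply Theorem~\ref{thm:main} to a maximizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
For $q\in\Delta(M)$, let $\widetilde q=(\rho q+Hq^\circ)/(\rho+H)\in\Delta(M)$. For all $t$ and $i\in[m]$ we have $g_{t,i}^\top q\le H$ and $g_{t,i}^\top q^\circ\le-\rho$, so $\widetilde q\in\cS$. Rewards are nonnegative, so $\overline r^\top\widetilde q\ge\frac\rho{\rho+H}\overline r^\top q$. Apply Theorem~\ref{thm:main} to $\widetilde q$.
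\end{proof}

\section{Auxiliary Lemmas from Existing Works}\label{app:aux}

In the first two lemmas, $(\mathcal F_t)$ is any filtration, $\xi_t$ is bounded and $\mathcal F_{t+1}$-measurable, and $\E_t=\E[\,\cdot\mid\mathcal F_t]$.

\begin{lemma}[Azuma--Hoeffding; see \citealp{cbl}]\label{lem:azuma}
If $\xi_1,\dots,\xi_T$ take values in an interval of length $c$, then $\sum_t(\xi_t-\E_t\xi_t)\le c\sqrt{TL}$ with probability at least $1-e^{-L}$.
\end{lemma}

\begin{lemma}[Freedman-type bound; see \citealp{beygelzimer}]\label{lem:freedman}
If $\eta>0$ and $\eta\xi_t\le1$ for all $t\le T$, then $\sum_t\xi_t\le\sum_t\E_t[\xi_t+\eta\xi_t^2]+L/\eta$ with probability at least $1-e^{-L}$.
\end{lemma}
\begin{proof}
Since $e^y\le1+y+y^2$ for $y\le1$, we have $\E_te^{\eta\xi_t}\le\exp(\eta\E_t[\xi_t+\eta\xi_t^2])$. So $\exp\bigl(\eta\sum_t(\xi_t-\E_t[\xi_t+\eta\xi_t^2])\bigr)$ has mean at most $1$. Apply Markov's inequality.
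\end{proof}

\begin{lemma}[Exponential weights; see \citealp{cbl}]\label{lem:hedge}
Let $\eta>0$, let $z_1,\dots,z_n\in\mathbb R^d$ have entries at least $-1/\eta$, and let $p_t$ be the distribution with $p_t(j)\propto\exp(-\eta\sum_{\tau<t}z_\tau(j))$. Then, for every $j$,
\[
\sum_t\bigl(\langle p_t,z_t\rangle-z_t(j)\bigr)\le\frac{\ln d}\eta+\eta\sum_t\langle p_t,z_t^2\rangle .
\]
\end{lemma}
\begin{proof}
By telescoping and the same bound on $e^y$,
\[
\frac1d\,e^{-\eta\sum_tz_t(j)}\le\frac1d\sum_{j'}e^{-\eta\sum_tz_t(j')}=\prod_t\langle p_t,e^{-\eta z_t}\rangle\le\exp\Bigl(\sum_t\langle p_t,-\eta z_t+\eta^2z_t^2\rangle\Bigr).
\]
Take logarithms and divide by $\eta$.
\end{proof}

\end{document}
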